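\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Optimal stopping and small divisors]{Optimal stopping of geometric Brownian motion on long horizons: ratios and small divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perpetual stopping problems for linear diffusions can be solved by maximising the ratio of the reward to a positive harmonic function. We ask whether a positive space-time harmonic function plays the same role on long finite horizons. We treat geometric Brownian motion when the perpetual ratio has exactly two global maxima, both non-degenerate, and the reward is analytic near them. The answer depends on the arithmetic of one explicit number. If it is a Brjuno number, such a function exists for every such reward at all large times to maturity, and the stopping boundaries are then convergent power series in two exponentials. If it is rational, or lies in a certain residual set, there is a reward for which no such function exists on any interval of time.
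\end{abstract}

\maketitle

\section{Introduction}
We study the finite horizon problem
\begin{align}\label{eq problem}
V(T,s)=\sup_{\tau\leq T}\E_s\left\{e^{-r\tau}g(X_\tau)\right\},\quad X_0=s,
\end{align}
where $r>0$, the reward $g:\R_+\to\R$ is continuous, and $dX_t=\mu X_tdt+\sigma X_tdB_t$. Let $\psi$ and $\varphi$ be the increasing and decreasing $r$-harmonic functions of $X$.

Suppose that $h$ is a positive combination of $\psi$ and $\varphi$, and that $g/h$ has the maximal value $1$, attained at two points $a<b$. Then the perpetual value is $h$ on $[a,b]$. Our question is whether this description survives on a finite horizon, at least on a long one. That is, we look for a positive space-time harmonic function $H$, defined for all states, such that $g/H$ is maximal exactly on the stopping boundaries and $V=H$ between them.

\subsection{Core of the study}
We assume that $a$ and $b$ are the only global maxima, that they are non-degenerate, and that $g$ is analytic near them (Assumption \ref{assumption}). The answer then depends on how well the number
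\begin{align}\label{eq rho}
\varrho=\left(\frac1{2\pi}\log\frac{\psi(b)\varphi(a)}{\psi(a)\varphi(b)}\right)^2
\end{align}
can be approximated by rationals.
\begin{enumerate}[(I)]
\item If $\varrho$ is a Brjuno number, as almost every number is, then $H$ exists for every such reward once the time to maturity is large enough. It equals $h$ plus a convergent series of damped trigonometric functions, and both stopping boundaries are convergent power series in two exponentials of time (Theorem \ref{theo main}).
\item If $\varrho$ is rational, or belongs to a certain residual set, then there is such a reward for which $H$ exists on no interval of time, however short and however far from maturity (Theorem \ref{theo res}(A)).
\item If $\varrho=n^2-2$ with $n\geq3$ odd, then the power series description of the boundaries fails for every such reward (Theorem \ref{theo res}(B)).
\end{enumerate}
In fact we construct one continuous family of problems, indexed by $\varrho$, in which $H$ exists for almost every $\varrho$ and fails to exist on a residual set. Nothing in the perpetual solution distinguishes the two cases. Result (I) also holds next to a killing boundary, for non-negative rewards vanishing near it. It covers the American straddle for almost every discount rate above the drift, and the truncated symmetric sequential test for almost every cost of observation.

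The results have the following limits. The time from which (I) holds is not explicit, and neither are the coefficients of the series. The rewards in (II) are constructed for the purpose, and their analytic continuations have a natural boundary. We do not prove that the Brjuno condition is necessary. Unbounded continuation intervals, such as that of the plain put, are not treated.

\subsection{Mathematical introduction}

\subsubsection*{Ratios}
The ratio method is due to Beibel and Lerche \cite{BL97,BL00}, and Christensen and Irle \cite{CI} used it to characterise the stopping set of a linear diffusion. Our starting point is the paper of Matom\"aki \cite{Ma}. There the global maxima of $g/\psi$ and $g/\varphi$ are shown to determine the solution near the boundaries of the state space, whatever the reward does elsewhere. We keep this local point of view: away from $a$ and $b$ the reward is only continuous and below $h$, so the stopping set may be very irregular close to maturity.

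On a finite horizon, positive harmonic functions are prices of European claims, possibly with measures as payoffs. Jourdain and Martini \cite{JM01,JM02} started from a European claim and produced an American reward that it represents. They showed that such rewards have analyticity properties, and left their characterisation open. Christensen \cite{Ch} used the cheapest dominating European claim as a numerical bound. Christensen, Kallsen and Lenga \cite{CKL} asked which given rewards are representable. They proved a sufficient criterion whose hypotheses concern the unknown cheapest claim and are checked numerically. The hypotheses of (I) concern only the perpetual problem, but its conclusion leaves out a fixed period before maturity. For the asymptotics of the put boundary far from maturity, see \cite{Hed,CCC}.

\subsubsection*{Small divisors}
The time derivative of the value solves a Stefan problem (see \cite{vM}). In suitable units its linearisation has the decay rates $\varrho+n^2$. A product of $j$ modes decays at a rate $j\varrho+m$ with $m$ an integer, and it may miss a linear rate by as little as $\dist((j-1)\varrho,\mathbb Z)$. These are the small divisors of Siegel's centre problem \cite{Si}.

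We count them as Brjuno \cite{Br} and Davie \cite{Da} do; for Siegel's theorem in infinite dimensions, see also \cite{Ze}. The additional difficulty here is that moving boundaries cost derivatives. After the classical change of variables for the heat equation between moving walls, Lemma \ref{lemma bilinear} gives a norm in which nothing is lost.

For (II) and (III) we use expansions of the type introduced by Foias and Saut \cite{FS}. The idea of passing from resonances to nearby irrational parameters is taken from the centre problem (see \cite{Cr}). The link to optimal stopping is Lemma \ref{lemma bounded}, in which the positivity of $H$ forces the boundaries to stay bounded for complex times.

Section \ref{sec def} fixes the notation. Sections \ref{sec main} and \ref{sec res} contain the positive and the negative results, and Section \ref{sec ex} the examples.

\section{Optimal stopping problem and definitions}\label{sec def}
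Let $\sigma>0$. Then $\psi(s)=s^{\gamma^+}$ and $\varphi(s)=s^{\gamma^-}$, where $\gamma^-<0<\gamma^+$ solve $\frac12\sigma^2\gamma(\gamma-1)+\mu\gamma=r$.

\begin{assumption}\label{assumption}
The reward $g$ is continuous, and there are $0<a<b<\infty$ and $h=\alpha_+\psi+\alpha_-\varphi$, with $\alpha_\pm>0$, such that
\begin{enumerate}[(i)]
\item $g/h\leq1$, with equality exactly at $a$ and $b$, and the upper limits of $g/h$ at $0$ and $\infty$ are less than $1$;
\item $g$ is real analytic near $a$ and $b$, and $(g/h)''<0$ at these points.
\end{enumerate}
\end{assumption}

We work in the variables
\[x=\pi\frac{\log(s/a)}{\log(b/a)},\qquad \theta=\frac{\pi^2\sigma^2T}{2\log^2(b/a)},\]
and write $G$, $v$ and again $h$ for $g$, $V$ and $h$ divided by $\sqrt{\psi\varphi}$. By Girsanov's theorem and scaling, \eqref{eq problem} becomes
\begin{align}\label{eq normal}
v(\theta,x)=\sup_{\tau\leq\theta}\E_x\left\{e^{-\varrho\tau}G(Y_\tau)\right\},\qquad Y_u=x+\sqrt2B_u.
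\end{align}
The transformation can be reversed for any model and interval with the given $\varrho$. Now $h$ is a combination of $e^{\pm\sqrt\varrho x}$ with positive coefficients, so $\min h>0$. Near $0$ and $\pi$ we put
\[c=\varrho G-G''.\]
This function is analytic, and $c=-h\,(G/h)''>0$ at $0$ and $\pi$.

The process $e^{-\varrho u}h(Y_u)$ is a martingale, and $G\leq h$ with equality at $0$ and $\pi$. Hence nothing is gained by continuing after $Y$ has left $(0,\pi)$. On $[0,\pi]$ we thus have a problem with a bounded continuous reward, and the following facts are standard (see \cite{PS}). The value is continuous and non-decreasing in $\theta$, so the sets $C_\theta=\{x\in(0,\pi)\mid v(\theta,x)>G(x)\}$ increase. The time $\tau^*=\inf\{u\mid Y_u\notin C_{\theta-u}\}$ is optimal. In $C=\{(\theta,x)\mid x\in C_\theta\}$ the value is a smooth solution of
\begin{align}\label{eq heat}
\partial_\theta H=\partial_x^2H-\varrho H.
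\end{align}

\begin{definition}
Let $I\subset(0,\infty)$ be a non-empty open interval. A \emph{representing function on $I$} is a positive solution $H$ of \eqref{eq heat} on $I\times\R$ such that $G/H\leq1$ everywhere and $H=v$ on $C\cap(I\times\R)$.
\end{definition}

An irrational $\varrho$ is a \emph{Brjuno number} if the denominators $q_0=1,q_1,\dots$ of its continued fraction convergents satisfy $\sum_kq_k^{-1}\log q_{k+1}<\infty$. Almost every real number has this property. We write $\|x\|_{\mathbb Z}=\dist(x,\mathbb Z)$, and $K$ denotes constants that may change from line to line.

We shall meet the Stefan problem
\begin{align}\label{eq stefan}
\begin{gathered}
w_\theta=w_{xx}-\varrho w,\quad b_0(\theta)<x<b_1(\theta),\\
w(\theta,b_i)=0,\qquad c(b_i)\dot b_i=-w_x(\theta,b_i),\quad i=0,1.
\end{gathered}
\end{align}
To fix the domain, let $\beta_i=b_i-i\pi$, $\ell=(b_1-b_0)/\pi$ and $\kappa_i(u)=1/c(i\pi+u)$. Put $x=b_0+\ell y$, $d\theta=\ell^2dt$ and $W(t,y)=w(\theta,x)$. Then \eqref{eq stefan} is equivalent to
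\begin{align}\label{eq system}
\begin{gathered}
W_t=W_{yy}-\varrho\ell^2W+\Gamma W_y,\qquad W(t,0)=W(t,\pi)=0,\\
\frac{d\beta_i}{dt}=\ell P_i,\qquad P_i=-\kappa_i(\beta_i)W_y(t,i\pi),\qquad \Gamma=\Big(1-\frac y\pi\Big)P_0+\frac y\pi P_1.
\end{gathered}
\end{align}
Let $E=H^{7/4}(0,\pi)\cap H^1_0(0,\pi)\subset C^1[0,\pi]$. For small $\beta$, \eqref{eq system} is a semilinear parabolic equation for $(W,\beta)$ whose nonlinearity is analytic from $E\times\R^2$ to $L^2\times\R^2$. Its solutions are therefore determined by their initial values and are analytic in $t>0$ \cite[Sections 3.3 and 3.4]{He}.

Finally, let a solution of \eqref{eq system} tend to zero. Then for $\phi(x)=e^{\pm\sqrt\varrho x}$,
\begin{align}\label{eq conservation}
\int_{b_0}^{b_1}w\phi\,dx=\int_0^{b_0}c\phi\,dx+\int_{b_1}^\pi c\phi\,dx.
\end{align}
Indeed, by \eqref{eq stefan} both sides have the same derivative, and both tend to zero.

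\section{Optimal stopping under the Brjuno condition}\label{sec main}

\subsection{Auxiliary results}
The first lemma needs no arithmetic condition.

\begin{lemma}\label{lemma stefan}
Let Assumption \ref{assumption} hold. For all large $\theta$ we have $C_\theta=(b_0(\theta),b_1(\theta))$, and $v_x=G'$ at both ends. The function $w=v_\theta$ and the $b_i$ form a smooth solution of \eqref{eq stefan}. Moreover, $\beta_i$, $P_i$ and every $C^k$-norm of $W(t,\cdot)$ are $O(e^{-(\varrho+1)t})$.
\end{lemma}

\begin{proof}
Stopping at the exit from $(0,\pi)$, or at time $\theta$ if that comes first, gives
\begin{align}\label{eq decay}
0\leq h-v(\theta,\cdot)\leq Ke^{-(\varrho+1)\theta}\quad\text{on }[0,\pi].
\end{align}
Choose $\delta>0$ so that $G$ is analytic and $c\geq c_*>0$ within distance $\delta$ of $0$ and $\pi$. By \eqref{eq decay}, $[\delta/2,\pi-\delta/2]\subset C_\theta$ for large $\theta$. Suppose that $x_1\in(0,\delta)\setminus C_\theta$. Starting in $(0,x_1)$, the time $\tau^*$ comes no later than the exit from that interval, and until then $e^{-\varrho u}G(Y_u)$ is a supermartingale. Hence $(0,x_1)$ does not meet $C_\theta$. The same holds near $\pi$. Thus $C_\theta=(b_0,b_1)$, with $b_0\downarrow0$ and $b_1\uparrow\pi$.

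For $0<\eta\leq1$ let $D(\theta,x)=v(\theta,x)-v(\theta-\eta,x)\geq0$. This function vanishes outside $C$. Up to $\tau^*$, the discounted process of its first term is a martingale and that of its second term is a supermartingale. Therefore
\[D(\theta,x)\leq\E_x\{D(\theta-u,Y_u);\ \tau^*>u\},\qquad 1\leq u\leq2.\]
On $\{\tau^*>u\}$ the process has stayed in $C_\theta$, and the density of the process killed outside $C_\theta$ is at most $K\dist(x,\partial C_\theta)$. Also $\int_1^2D(\theta-u,\cdot)du\leq\eta\,(h-v(\theta-3,\cdot))$. Averaging over $u$, we get
\begin{align}\label{eq D}
0\leq D(\theta,x)\leq K\eta\,e^{-(\varrho+1)\theta}\dist(x,\partial C_\theta),\qquad x\in C_\theta.
\end{align}
In particular, $w$ tends to zero at the boundaries.

On $(b_0,\delta)$ the function $U=v-G$ satisfies $U_{xx}=w+\varrho U+c\geq c_*$. As $U\geq0$ and $U(\theta,b_0)=0$, it follows that $U\geq c_*(x-b_0)^2/2$. At $x=b_0(\theta-\eta)$ we have $U=D$. So \eqref{eq D} shows that $b_0$ is Lipschitz, with $\dot b_0=O(e^{-(\varrho+1)\theta})$. The same holds for $b_1$, and so $\theta-t$ is bounded.

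For the smooth fit, let $\tau^*$ be optimal from $x=b_0+\eta$, and use it also for the path $Y-\eta$. This gives
\[v(\theta,x)-G(b_0)\leq\E_x\left\{e^{-\varrho\tau^*}\big(G(Y_{\tau^*})-G(Y_{\tau^*}-\eta)\big)\right\}.\]
The event that $Y$ reaches $\delta$ before $b_0$ has probability $O(\eta)$, and it contributes $o(\eta)$ by uniform continuity. Since $\tau^*\to0$ as $\eta\to0$, the rest is $\eta G'(b_0)+o(\eta)$. Hence $U_x(\theta,b_0+)=0$, and likewise at $b_1$.

Now $W$ solves the first line of \eqref{eq system}, with $\Gamma$ the bounded function obtained from $P_i=\ell\dot b_i$. The parabolic $L^p$-estimates \cite[Chapter IV]{LSU} show that $W_y$ is H\"older continuous up to the boundary. Both derivatives $U_{xx}$ and $U_{x\theta}=w_x$ of $U_x$ are thus continuous up to the boundary. Differentiating $U_x(\theta,b_i(\theta))=0$ gives the last condition in \eqref{eq stefan}.

Consequently $\Gamma$ is as regular as $W_y$, and each application of the Schauder estimates gains one derivative. On time intervals of unit length, these linear estimates bound every norm of $W$ by a constant times its supremum on a larger interval. That supremum is $O(e^{-(\varrho+1)t})$ by \eqref{eq D}.
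\end{proof}

The next lemma is a form of Brjuno's counting argument.

\begin{lemma}\label{lemma weights}
Let $\varrho$ be a Brjuno number, and put $\delta_j=\|(j-1)\varrho\|_{\mathbb Z}$ for $j\geq2$. There are numbers $\omega_j\geq1$, $j\geq1$, such that
\begin{align}\label{eq weights}
\omega_{j'+j''}\leq\delta_{j'+j''}\,\omega_{j'}\omega_{j''}\quad\text{for all }j',j''\geq1.
\end{align}
\end{lemma}

\begin{proof}
Let $\Omega_1=1$ and $\Omega_j=\delta_j^{-1}\max_{j'+j''=j}\Omega_{j'}\Omega_{j''}$. It suffices to prove that $\Omega_j\leq M^j$ for some $M$, since then $\omega_j=M^j/\Omega_j$ will do.

By the recursion, $\Omega_j=\prod_z\|n_z\varrho\|_{\mathbb Z}^{-1}$. Here $z$ runs over the inner nodes of some binary tree with $j$ leaves, and $n_z$ is the number of inner nodes in the subtree rooted at $z$. Fix $k$, and mark $z$ if $\|n_z\varrho\|_{\mathbb Z}<1/(4q_k)$. The marked nodes form a forest. Assign each inner node to its nearest marked ancestor, itself included, if it has one.

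A marked node $z$ with no child in the forest receives $n=n_z$ nodes. One with a single child $z'$ receives $n=n_z-n_{z'}$ nodes. In both cases $n>0$ and $\|n\varrho\|_{\mathbb Z}<1/(2q_k)$, which forces $n\geq q_k$ by the best approximation property of convergents. So there are at most $j/q_k$ marked nodes of these two kinds. The other marked nodes are no more numerous than the leaves of the forest. Hence at most $2j/q_k$ nodes are marked.

A node that is not marked for $k=0$ contributes at most $4$ to the product. A node that is marked for $k$ but not for $k+1$ contributes at most $4q_{k+1}$. Therefore $\log\Omega_j\leq j\big(\log4+2\sum_kq_k^{-1}\log(4q_{k+1})\big)$.
\end{proof}

Write $\nu=j\varrho+m$, where $j,m\geq1$. We use the Banach spaces $\mathcal D_0$, $\mathcal D_1$ and $\mathcal Z$ of real series
\begin{align*}
f&=\sum_{j,m}f_{jm}e^{-\nu t},&\|f\|_{\mathcal D_k}&=\sum\omega_j\nu^k|f_{jm}|,\\
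Z&=\sum_{j,m,n\geq1}Z_{jmn}e^{-\nu t}\sin ny,&\|Z\|_{\mathcal Z}&=\sum\omega_j\,n(\nu+n^2)|Z_{jmn}|.
\end{align*}
By \eqref{eq weights}, and because $\nu\geq1$ and $\delta_j\leq\frac12$, the $\mathcal D_k$ are Banach algebras without unit. The maps $d/dt:\mathcal D_1\to\mathcal D_0$, $\int_t^\infty:\mathcal D_1\to\mathcal D_1$ and $Z\mapsto Z_y(\cdot,i\pi):\mathcal Z\to\mathcal D_1$ are bounded. For $t\geq0$, the elements of $\mathcal Z$ are functions with $Z_{ty}$ and $Z_{yyy}$ continuous. On series having only terms with $j\geq2$, let $\mathcal R$ divide the coefficients by $\varrho+n^2-\nu$. It is a right inverse of $\partial_t-\partial_y^2+\varrho$.

\begin{lemma}\label{lemma bilinear}
Let $\varrho$ be a Brjuno number. For $k=0,1,2$,
\[\|\mathcal R(fy^kZ)\|_{\mathcal Z}\leq K\|f\|_{\mathcal D_0}\|Z\|_{\mathcal Z}.\]
\end{lemma}

\begin{proof}
It is enough to consider single terms $f$ and $Z$, with indices $(j',m')$ and $(j'',m'',n')$. Let $(j,m)=(j'+j'',m'+m'')$, and let $M_n$ be the sine coefficients of $y^k\sin n'y$. Direct integration gives
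\[|M_{n'}|\leq K,\qquad |M_n|\leq K\frac{nn'}{(n^2-n'^2)^2}\quad(n\neq n').\]
Treating $n\leq2n'$ and $n>2n'$ separately, we find that
\[\sum_nn|M_n|\leq Kn',\qquad \sup_nn^3|M_n|\leq Kn'^3.\]
The divisor $d_n=|\varrho+n^2-\nu|=|n^2-m-(j-1)\varrho|$ is at least $\delta_j$, so $\delta_j/d_n\leq2/(1+d_n)$. Furthermore, $\nu+n^2\leq d_n+(\varrho+2)n^2$. Since $d_n\geq(n-\sqrt{\nu-\varrho})^2$, the sum $\sum_n(1+d_n)^{-1}$ is bounded uniformly in $\nu$. By \eqref{eq weights},
\begin{align*}
\omega_j\sum_n\frac{n(\nu+n^2)}{d_n}|M_n|
&\leq2\omega_{j'}\omega_{j''}\sum_n\Big(n|M_n|+(\varrho+2)\frac{n^3|M_n|}{1+d_n}\Big)\\
&\leq K\omega_{j'}\omega_{j''}n'^3.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop series}
Let Assumption \ref{assumption} hold and let $\varrho$ be a Brjuno number. After a shift of the origin of $t$, the functions $\beta_0$ and $\beta_1$ of Lemma \ref{lemma stefan} belong to $\mathcal D_1$.
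\end{proposition}

\begin{proof}
We remove the first order term from \eqref{eq system} by putting $\Phi=\frac12\int_0^y\Gamma$ and $Z=e^\Phi W$. This gives
\begin{align}\label{eq Z}
Z_t=Z_{yy}-\varrho Z+QZ,\qquad Q=\Phi_t-\tfrac12\Gamma_y-\tfrac14\Gamma^2-\varrho(\ell^2-1).
\end{align}
The potential $Q$ is a polynomial of degree two in $y$. Its coefficients are analytic maps of $(P,\beta)\in\mathcal D_1^4$ into $\mathcal D_0$, and they vanish at the origin.

Let $\mathcal S$ be the space of sine series $\sum\xi_n\sin ny$ with the norm $\sum n^3|\xi_n|$. For $\xi\in\mathcal S$, consider the following equations for $(Z,P,\beta)\in\mathcal Z\times\mathcal D_1^4$:
\begin{align}\label{eq fixed}
\begin{gathered}
Z=\sum_n\xi_ne^{-(\varrho+n^2)t}\sin ny+\mathcal R(QZ),\\
P_i=-\kappa_i(\beta_i)e^{-\Phi(t,i\pi)}Z_y(t,i\pi),\qquad \beta_i=-\int_t^\infty\ell P_i.
\end{gathered}
\end{align}
By Lemma \ref{lemma bilinear} the right-hand sides are analytic near the origin. Their derivative in $(Z,P,\beta)$ at the origin is strictly triangular. So the implicit function theorem gives a solution depending analytically on small $\xi$. The corresponding $(W,\beta)$ is a classical solution of \eqref{eq system} that tends to zero. The map $\xi\mapsto Z(0,\cdot)$ is analytic in $\mathcal S$, and its derivative at zero is the identity. Hence every small element of $\mathcal S$ is the initial value $Z(0,\cdot)$ of such a series, with $\xi$ small.

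Let $Z^*$ correspond to the solution in Lemma \ref{lemma stefan}. By \eqref{eq Z}, both $Z^*$ and $Z^*_{yy}$ vanish at $y=0$ and $y=\pi$. Four integrations by parts and the Cauchy--Schwarz inequality give
\[\|Z^*(t,\cdot)\|_{\mathcal S}\leq K\|Z^*_{yyyy}(t,\cdot)\|_{L^2}\to0.\]
After a large shift of time, there is therefore a solution of \eqref{eq fixed} with $Z(0,\cdot)=Z^*(0,\cdot)$.

At $t=0$, both solutions satisfy the two equations for $P_i$ in \eqref{eq fixed} and the two identities \eqref{eq conservation}. Given a small $Z(0,\cdot)$, these four equations determine the four small numbers $P_i(0)$, $\beta_i(0)$. Indeed, at $Z=0$ they linearise to
\[P_0=P_1=0,\qquad c(0)\beta_0=c(\pi)e^{\pm\sqrt\varrho\pi}\beta_1,\]
which is a non-singular system. So the two solutions of \eqref{eq system} have the same initial value, and they coincide.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{theo main}
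Let Assumption \ref{assumption} hold and let $\varrho$ be a Brjuno number. Then there is $\theta_0<\infty$ such that the following hold for $\theta>\theta_0$.
\begin{enumerate}[(A)]
\item We have $C_\theta=(b_0(\theta),b_1(\theta))$, and each $b_i$ is an absolutely convergent power series in $e^{-\varrho\theta}$ and $e^{-\theta}$.
\item There is a representing function on $(\theta_0,\infty)$ of the form
\begin{align}\label{eq H}
H(\theta,x)=h(x)+\sum_{j,m\geq1}e^{-(j\varrho+m)\theta}\big(A_{jm}\cos k_{jm}x+A'_{jm}\sin k_{jm}x\big),
\end{align}
where $k_{jm}^2=(j-1)\varrho+m$ and $|A_{jm}|+|A'_{jm}|\leq K^{j+m}$. The ratio $G/H(\theta,\cdot)$ attains its maximum over $\R$ exactly at $b_0(\theta)$ and $b_1(\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{(A)} By Proposition \ref{prop series}, the functions $\beta_i$ and $\chi=-\int_t^\infty(\ell^2-1)$ are holomorphic functions of $\zeta=(e^{-\varrho t},e^{-t})$ in the unit bidisc. They vanish on both coordinate axes. For some constant $\theta_1$ we have $\theta=\theta_1+t+\chi$, and so
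\[z:=(e^{-\varrho\theta},e^{-\theta})=\big(e^{-\varrho\theta_1}\zeta_1e^{-\varrho\chi(\zeta)},\ e^{-\theta_1}\zeta_2e^{-\chi(\zeta)}\big).\]
This map is biholomorphic near the origin and preserves the axes. Hence $\beta_i$ is holomorphic in $z$ near the origin, and it vanishes when $z_1z_2=0$.

\noindent\textbf{(B)} The Cauchy--Kovalevskaya theorem gives a function $H(z,x)$, holomorphic near $(0,0,\pi)$, such that
\begin{gather*}
H_{xx}=\varrho H-\varrho z_1H_{z_1}-z_2H_{z_2},\\
H=G\ \text{ and }\ H_x=G'\quad\text{on }x=\pi+\beta_1(z).
\end{gather*}
On each of the hyperplanes $z_1=0$ and $z_2=0$, the function $h$ solves the same Cauchy problem, so $H=h$ there. Thus $H-h=\sum_{j,m\geq1}z_1^jz_2^mH_{jm}(x)$.

The equation gives $H_{jm}''=-k_{jm}^2H_{jm}$, and Cauchy's estimates give $|H_{jm}(\pi)|+|H_{jm}'(\pi)|\leq K^{j+m}$. Since $k_{jm}\geq1$, we obtain \eqref{eq H}. For large $\theta$ this series solves \eqref{eq heat} on the whole line. Moreover, $H-h$ and its first two $x$-derivatives tend to zero uniformly in $x$.

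The function $v-H$ has zero Cauchy data on $x=b_1(\theta)$. Extended by zero to $x>b_1(\theta)$, it is a weak solution of \eqref{eq heat} in $\{x>b_0(\theta)\}$. It is then analytic in $x$, and so it vanishes. Hence $H=v$ in $C$, and $H-G$ has a double zero at both $b_i$.

At $0$ and $\pi$ we have $(h-G)''=c>0$. So for large $\theta$, the function $H-G$ is strictly convex in fixed neighbourhoods of these points, and it is positive there except at $b_i$. Outside these neighbourhoods, $h-G$ is bounded below by a positive constant, by Assumption \ref{assumption}(i) and because $\min h>0$. Therefore $H>G$ there, and $H>0$ everywhere, for all large $\theta$.
\end{proof}

\subsection{Minor results}
In financial terms, one European claim serves for all long horizons.

\begin{corollary}
Under the assumptions of Theorem \ref{theo main} there are $T_0<\infty$ and a positive function $f$ with the following property. For all $T\geq T_0$ and $s>0$,
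\[\E_s\left\{e^{-r(T-T_0)}f(X_{T-T_0})\right\}\geq g(s).\]
The left-hand side equals $V(T,s)$ whenever $s\in(a,b)$ and $V(T,s)>g(s)$.
\end{corollary}

\begin{proof}
Take $H(\theta_1,\cdot)$ for some $\theta_1>\theta_0$, integrate \eqref{eq H} term by term against the Gaussian kernel, and return to the original variables.
\end{proof}

\subsection{Extension to a killing boundary}
Let $X$ be killed at $a>0$, so that its increasing fundamental solution is $\psi_a=\psi-\psi(a)\varphi/\varphi(a)$. The perpetual value near this boundary is $h=\psi_a\sup(g/\psi_a)$, by the main theorem of \cite{Ma}. The following is a finite horizon counterpart.

\begin{theorem}
Let $g\geq0$ be continuous and vanish near $a$. Suppose that $g/\psi_a$ has a unique global maximum point $b$ and a smaller upper limit at $\infty$. Suppose also that $g$ is analytic near $b$ and that $(g/\psi_a)''(b)<0$. If the number \eqref{eq rho} is a Brjuno number, then the conclusions of Theorem \ref{theo main} hold on $x>0$, with $b_0\equiv0$ and with $b_1(\theta)$ as the only maximum point of $G/H$.
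\end{theorem}

\begin{proof}
Near $x=0$ we have $v>0=G$, so $b_0\equiv0$. The proof of Lemma \ref{lemma stefan} applies to $b_1$ and gives \eqref{eq system} with $\kappa_0\equiv0$. In Proposition \ref{prop series} we then have $\beta_0=P_0=0$. The remaining numbers $\beta_1(0)$ and $P_1(0)$ are determined by the equation for $P_1$ and by \eqref{eq conservation}, which now holds for $\phi=\sinh(\sqrt\varrho x)$. The construction of $H$ used only $b_1$. Finally, $H=v>G$ on $(0,b_1)$, and the last step of the proof of Theorem \ref{theo main} applies on $[b_1,\infty)$, where $h$ is bounded away from zero.
\end{proof}

\section{Optimal stopping under resonance}\label{sec res}

\subsection{Definitions and auxiliary results}
Let $\mathcal L=\varrho-\partial_y^2$ with Dirichlet conditions on $(0,\pi)$. Its eigenvalues are $\lambda_n=\varrho+n^2$, and we denote by $\mathcal N$ the discrete set of their finite non-empty sums. We call a solution of \eqref{eq system} on $t\geq0$ \emph{decaying} if $\|W\|_E+|\beta|=O(e^{-t})$. With $N=-\varrho(\ell^2-1)W+\Gamma W_y$, such a solution satisfies
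\begin{align}\label{eq duhamel}
W(t)=e^{-t\mathcal L}W(0)+\int_0^te^{-(t-u)\mathcal L}N(u)du,\qquad\beta_i(t)=-\int_t^\infty\ell P_i.
\end{align}
On the span of the modes $n\geq k$ we have
\begin{align}\label{eq smoothing}
\|e^{-t\mathcal L}\|_{L^2\to E}\leq K(1+t^{-7/8})e^{-\lambda_kt}.
\end{align}

\begin{lemma}\label{lemma expansion}
For a decaying solution there are polynomials $p_\nu$, with values in $E\times\C^2$, such that for every $\Lambda\notin\mathcal N$,
\[(W,\beta)(t)=\sum_{\nu\in\mathcal N,\ \nu<\Lambda}p_\nu(t)e^{-\nu t}+O(e^{-\Lambda t}).\]
Suppose further that the solution and the $\kappa_i$ depend holomorphically on a parameter, with locally uniform bounds. Then the coefficients of the $p_\nu$ are holomorphic in it, and the remainders are locally uniform.
\end{lemma}

\begin{proof}
The claim holds for $\Lambda=1$, with an empty sum. Suppose that it holds for $\Lambda$, and take $\Lambda'\in(\Lambda,\Lambda+1)\setminus\mathcal N$. The map $N$ is analytic and vanishes to second order. By Taylor's formula, $N(t)$ has an expansion of the same form in $L^2$, with remainder $O(e^{-\Lambda't})$.

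For a forcing term $p(t)e^{-\nu t}$, the equation $W'+\mathcal LW=pe^{-\nu t}$ has a solution of the same form, with values in the domain of $\mathcal L$. Its degree is at most one higher. Subtract these solutions, and insert the remainder of $N$ into \eqref{eq duhamel}. For the finitely many modes with $\lambda_n<\Lambda'$ write $\int_0^t=\int_0^\infty-\int_t^\infty$, and for the others use \eqref{eq smoothing}. This gives the expansion of $W$ up to $\Lambda'$.

The expansion of $\beta_i$ follows by integration, since $\ell P_i+\kappa_i(0)W_y(t,i\pi)$ vanishes to second order. Each step preserves holomorphic dependence and locally uniform bounds.
\end{proof}

A term $t^ke^{-\nu t}$ with $k\geq1$ is called \emph{secular}.

\begin{lemma}\label{lemma secular}
Consider a real decaying solution with $\kappa_1(0)\neq0$. Suppose that $\beta_0$ and $\beta_1$, as functions of $\theta$, extend to bounded holomorphic functions on a right half-plane. Then the expansion of $W_y(t,\pi)$ has no secular terms.
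\end{lemma}

\begin{proof}
We use the following fact. If $f$ is holomorphic with $|f|\leq M$ for $\Re z\geq z_1$, and $f=O(e^{-\alpha z})$ on the real axis, then
\begin{align}\label{eq PL}
|f(z)|\leq Me^{-\alpha(\Re z-z_1)}.
\end{align}
To see this, apply the Phragm\'en--Lindel\"of theorem to $e^{\alpha z}f$, first in the two quadrants and then in the half-plane.

By \eqref{eq PL} and Cauchy's estimate, $\beta_i$ and $\dot\beta_i$ are $O(e^{-\Re\theta})$. Hence $t=\int\ell^{-2}d\theta=\theta+\text{const}+O(e^{-\Re\theta})$ maps a smaller half-plane conformally onto a domain containing a half-plane. It follows that $W_y(t,\pi)=-\ell\dot\beta_1/\kappa_1(\beta_1)$ is bounded and holomorphic on a right half-plane in $t$.

Suppose that $\nu$ is the least exponent with a secular term. Subtract the earlier terms, which are bounded on this half-plane, and call the difference $f$. Then \eqref{eq PL} holds for every $\alpha<\nu$, and so also for $\alpha=\nu$. This contradicts the presence of a secular term.
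\end{proof}

We now construct the rewards. Let $\mathcal K$ be the set of functions $\kappa$ that are holomorphic in the unit disc, continuous on its closure, and satisfy $\sup|\kappa-1|<\frac12$. Let $\mathcal K_\R$ consist of those with real Taylor coefficients. We take $\kappa_1(u)=\kappa(u)$, $\kappa_0(u)=\kappa(-u)$ and $W(0)=\varepsilon\sin y$.

Fix a compact interval $J\subset(0,\infty)$. The linear part of the right-hand side of \eqref{eq duhamel} is strictly triangular in $(W,\beta)$. So by \eqref{eq smoothing}, that right-hand side is a contraction on a small ball for the norm $\sup_te^t(\|W\|_E+\eta|\beta|)$, with $\eta>0$ small. We obtain $\varepsilon_0>0$ and a decaying solution with $|\beta_i|<\frac12$ for all $\varrho\in J$, $\kappa\in\mathcal K$ and complex $|\varepsilon|<\varepsilon_0$. It is holomorphic in $(\varepsilon,\kappa)$ and continuous in $\varrho$. By uniqueness it is symmetric about $y=\pi/2$, and we write
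\[\beta=\beta_1=-\beta_0,\qquad P=P_1=-P_0,\qquad\ell=1+2\beta/\pi,\qquad\Gamma=(2y/\pi-1)P.\]
We choose the origin of $\theta$ at $t=0$.

\begin{lemma}\label{lemma reward}
Let $\varrho\in J$, $0<\varepsilon<\varepsilon_0$ and $\kappa\in\mathcal K_\R$. There is a positive reward $G$ satisfying Assumption \ref{assumption} such that, for all $\theta>0$, this solution gives $C_\theta=(b_0,b_1)$ and $v_\theta=w$. Moreover, $\varrho G-G''=1/\kappa(x-\pi)$ on $(b_1(0),\pi)$.
\end{lemma}

\begin{proof}
The solution is smooth for $t>0$, as in Lemma \ref{lemma stefan}. By the maximum principle and Hopf's lemma, $W>0$ and $P>0$. So $b_0\downarrow0$ and $b_1\uparrow\pi$ strictly. Extend $w$ by zero, and put
\[\bar v(\theta,x)=h(x)-\int_\theta^\infty w(u,x)du,\]
where $h$ is a multiple of $\cosh(\sqrt\varrho x)$ large enough to make $\bar v$ positive. In the sense of distributions,
\[w_\theta-w_{xx}+\varrho w=-\sum_ic(b_i)|\dot b_i|\,\delta_{b_i(\theta)},\]
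with $c(i\pi+u)=1/\kappa_i(u)$. Integrating over $(\theta,\infty)$, we get
\begin{align}\label{eq vi}
\bar v_\theta-\bar v_{xx}+\varrho\bar v=c\,\mathbf 1_{(0,b_0(\theta))\cup(b_1(\theta),\pi)}.
\end{align}
Define $G=\bar v(0,\cdot)$ on $[0,\pi]$. Then $G<h$ in the interior, $G-h$ has double zeros at $0$ and $\pi$, and $\varrho G-G''=c$ on $(0,b_0(0))\cup(b_1(0),\pi)$. Continue $G$ slightly beyond $0$ and $\pi$ by this differential equation, and keep $G/h$ constant further out. Assumption \ref{assumption} then holds.

On $[0,\pi]$ we have $\bar v\geq G$, and for $\theta>0$ the inequality is strict exactly on $(b_0,b_1)$. The derivatives $\bar v_\theta$ and $\bar v_{xx}$ are bounded there. So \eqref{eq vi} and It\^o's formula give $\bar v=v$ on $[0,\pi]$.
\end{proof}

\begin{lemma}\label{lemma bounded}
In Lemma \ref{lemma reward}, suppose that $\kappa$ cannot be continued across any point of the unit circle. If there is a representing function on some interval $(\theta_1,\theta_2)$, then $\beta(\theta)$ extends holomorphically to $\Pi=\{\Re\theta>\theta_1\}$, with $|\beta|<1$.
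\end{lemma}

\begin{proof}
By Widder's theorem \cite{Wi44}, a positive solution has the form
\[H(\theta,x)=\frac{e^{-\varrho\theta}}{\sqrt{\theta-\theta_1}}\int e^{-\zeta(x-y)^2}m(dy),\qquad\zeta=\frac1{4(\theta-\theta_1)},\]
for a positive measure $m$. By symmetry, $v_\theta(\theta,\pi/2)=W(t,\pi/2)$, which is analytic at every $\theta>0$. So at $x=\pi/2$ the integral, as a function of $\zeta$, continues analytically along the whole positive axis. The Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II]{Wi41}. Hence the integral converges for all $\zeta>0$, and $H$ is holomorphic on $\Pi\times\C$.

Let $F(\theta,u)=H_\theta(\theta,\pi+u)$. On the real arc $u=\beta(\theta)$, $\theta_1<\theta<\theta_2$, we have $F=0$ and $F_u=-\dot\beta/\kappa(u)\neq0$. Since also $\dot\beta=-F_\theta/F_u$, it follows that
\begin{align}\label{eq kappa}
\kappa(u)=F_\theta/F_u^2
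\end{align}
on this arc. Let $\mathcal Y$ be the irreducible component of $\{F=0\}$ containing the arc, and let $\widetilde{\mathcal Y}$ be its normalisation. On this connected Riemann surface, $u$ is a non-constant holomorphic function and $F_\theta/F_u^2$ is meromorphic.

The identity \eqref{eq kappa} persists on the component of $\{|u|<1\}$ containing the arc. Suppose that this component is not all of $\widetilde{\mathcal Y}$. Then it has a non-empty boundary, on which $|u|=1$. By the maximum principle the boundary has no isolated points. So it contains a point where $u$ is a local coordinate and $F_\theta/F_u^2$ is finite. There \eqref{eq kappa} continues $\kappa$ across the unit circle, a contradiction.

Hence $|u|<1$ on $\mathcal Y$. As $\mathcal Y$ is closed in $\Pi\times\C$, its projection to $\Pi$ is proper. Continue $G$ from $(b_1(0),\pi)$ to the disc $|x-\pi|<1$ by its differential equation. The identities $H=G$ and $H_x=G'$ at $x=\pi+u$ extend from the arc to $\mathcal Y$. On $\mathcal Y$ we then have
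\[\partial_x(H_x-G')=H_\theta+\varrho H-G''=1/\kappa(u)\neq0.\]
By the implicit function theorem, $\mathcal Y$ is locally a graph over $\theta$. It is thus a connected unbranched covering of the half-plane, and so the graph of a holomorphic function. This function agrees with $\beta$ on $(\theta_1,\theta_2)$, and by analyticity on $(\theta_1,\infty)$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{theo res}
\begin{enumerate}[(A)]
\item There is a residual subset of $(0,\infty)$, containing all positive rationals, with the following property. For each $\varrho$ in it, some positive reward satisfying Assumption \ref{assumption} has no representing function on any interval.
\item Let $\varrho=n^2-2$ with $n\geq3$ odd. Then for no reward satisfying Assumption \ref{assumption} are both $b_0$ and $b_1$, for large $\theta$, convergent power series in $e^{-\varrho\theta}$ and $e^{-\theta}$.
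\end{enumerate}
\end{theorem}

\begin{proof}
For odd $n\geq3$ we have
\begin{align}\label{eq integral}
\int_0^\pi\cos y\sin ny\,dy=0,\qquad\int_0^\pi y\cos y\sin ny\,dy=-\frac{\pi n}{n^2-1}\neq0.
\end{align}

\noindent\textbf{(A)} Fix $J$, and first let $\varrho=p/q\in J$ be rational. Put $n=2(p+q)+1$ and $j=4q(p+q+1)+1$. Then $j\lambda_1=\lambda_n$. Let $\Sigma_\varrho(\varepsilon,\kappa)$ be the coefficient of $te^{-\lambda_nt}$ in the expansion of $W_y(t,\pi)$. By Lemma \ref{lemma expansion} it is holomorphic. We show that it is not identically zero.

Take $\kappa(u)=1+\eta u^{j-2}$, and denote by $\partial$ the derivative in $\eta$ at $\eta=0$. To first order in $\varepsilon$,
\[W=\varepsilon e^{-\lambda_1t}\sin y,\qquad P=\varepsilon e^{-\lambda_1t},\qquad\beta=-\varepsilon e^{-\lambda_1t}/\lambda_1.\]
Moreover, $\partial P=-\beta^{j-2}W_y(t,\pi)-\partial W_y(t,\pi)$. Since $N$ vanishes to second order, differentiating \eqref{eq duhamel} gives, in the weighted norms,
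\[\|\partial\beta\|\leq K\|\partial P\|,\qquad\|\partial W\|\leq K|\varepsilon|\big(\|\partial W\|+\|\partial P\|+\|\partial\beta\|\big).\]
Hence $\partial W=O(\varepsilon^j)$. The coefficient of $\varepsilon^{j-1}$ in $\partial P$ is $(-\lambda_1)^{2-j}e^{-(j-1)\lambda_1t}$, and that in $\partial\beta$ is a multiple of the same exponential. Consequently the coefficient $W_*$ of $\varepsilon^j$ in $\partial W$ solves
\[W_*'+\mathcal LW_*=(-\lambda_1)^{2-j}e^{-\lambda_nt}\Big[\Big(\frac{2y}\pi-1\Big)\cos y+\text{const}\cdot\sin y\Big],\qquad W_*(0)=0.\]
By \eqref{eq integral}, the only secular term of $W_*$ is a non-zero multiple of $te^{-\lambda_nt}\sin ny$. The expansion in Lemma \ref{lemma expansion} may be differentiated in the parameters, by Cauchy's formula. So $\Sigma_\varrho\not\equiv0$.

It follows that $\{\Sigma_\varrho\neq0\}$ is open and dense in $(0,\varepsilon_0)\times\mathcal K_\R$, for each rational $\varrho\in J$. The functions $\kappa$ with the unit circle as natural boundary are residual in $\mathcal K_\R$. Indeed, those that extend with a given bound to a given disc centred on the circle form a closed set, by Montel's theorem. This set has empty interior, as one sees by adding a small multiple of $\sum_k2^{-k}u^{2^k}$, and countably many discs and bounds suffice. By Baire's theorem we can fix $(\varepsilon,\kappa)$ such that $\kappa$ has this natural boundary and $\Sigma_\varrho(\varepsilon,\kappa)\neq0$ for all rational $\varrho\in J$.

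With this choice, let $J_k$ be the set of $\varrho\in J$ for which $\beta(\theta)$ extends holomorphically to $\Re\theta>k$ with $|\beta|\leq1$. For real $\theta$, $\beta(\theta)$ is continuous in $\varrho$, so $J_k$ is closed by Montel's theorem. By Lemma \ref{lemma secular} it contains no rational number, and so it is nowhere dense. By Lemma \ref{lemma bounded}, for $\varrho\in J\setminus\bigcup_{k\geq1}J_k$ the reward of Lemma \ref{lemma reward} has no representing function on any interval. Countably many intervals $J$ cover $(0,\infty)$.

\noindent\textbf{(B)} The solution of Lemma \ref{lemma stefan} is decaying. The exponents in the expansion of $N$ are at least $2\lambda_1$, so the expansion of $W$ begins with $\xi e^{-\lambda_1t}\sin y$ for some $\xi\in\R$.

We claim that $\xi\neq0$. For small $\delta>0$ and $x=\pi/2$,
\begin{align*}
h(x)-v(\theta,x)&=\E_x\left\{e^{-\varrho\tau^*}(h-G)(Y_{\tau^*})\right\}\\
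&\geq e^{-\varrho\theta}\min_{[\delta,\pi-\delta]}(h-G)\ \mathbb P_x\big(Y_u\in(\delta,\pi-\delta)\text{ for all }u\leq\theta\big).
\end{align*}
As $\delta$ is arbitrary, $h(x)-v(\theta,x)=\int_\theta^\infty w(u,x)du$ is not $O(e^{-\Lambda\theta})$ for any $\Lambda>\lambda_1$. This proves the claim.

The expansion of $N$ therefore begins with
\[\xi^2e^{-2\lambda_1t}\Big[\Big(\big(\kappa_0(0)+\kappa_1(0)\big)\frac y\pi-\kappa_0(0)\Big)\cos y+\text{const}\cdot\sin y\Big].\]
Here $2\lambda_1=\lambda_n$ and $\kappa_i(0)>0$. By \eqref{eq integral}, $W_y(t,\pi)$ has a secular term with exponent $\lambda_n$. Convergent power series in $e^{-\varrho\theta}$ and $e^{-\theta}$ are bounded and holomorphic on a right half-plane, so Lemma \ref{lemma secular} completes the proof.
\end{proof}

The rewards in the proof of (A) depend continuously on $\varrho\in J$, and Theorem \ref{theo main} applies to them whenever $\varrho$ is a Brjuno number. In this one family, the set of $\varrho$ admitting a representing function is thus meagre and of full measure.

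\subsection{Minor results}
The failure in (A) produces a gap in the upper bound of \cite{Ch,CKL}. For Borel $f\geq0$ put $u_f(\theta,x)=\E_x\{e^{-\varrho\theta}f(Y_\theta)\}$.

\begin{corollary}
For the rewards constructed in Theorem \ref{theo res}(A), and at every $(\theta,x)\in C$,
\[\inf\big\{u_f(\theta,x)\ \big|\ u_f\geq G\text{ on }[0,\theta]\times\R\big\}>v(\theta,x).\]
\end{corollary}

\begin{proof}
By optional sampling, each such $u_f$ dominates $v$ on $[0,\theta]\times\R$. Suppose that $u_k(\theta,x)\to v(\theta,x)$ along a sequence of them. On a compact subset of $(0,\theta)\times\R$, the Gaussian kernels are bounded by a multiple of the kernel at $(\theta,x)$. So a subsequence converges on $(0,\theta)\times\R$ to a solution $H\geq v$ of \eqref{eq heat}.

Let $\tau$ be the exit time of $(\theta-u,Y_u)$ from a small rectangle whose closure lies in $C$. Then
\[\E_x\left\{e^{-\varrho\tau}(u_k-v)(\theta-\tau,Y_\tau)\right\}=(u_k-v)(\theta,x)\to0.\]
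By Fatou's lemma, $H=v$ at some $(\theta',x')\in C$ with $\theta'<\theta$. The strong maximum principle then makes $H$ a representing function on $(0,\theta')$, a contradiction.
\end{proof}

\section{Examples}\label{sec ex}

\begin{example}[Straddle and strangle]
Let $g(s)=(K_1-s)^++(s-K_2)^+$ with $0<K_1\leq K_2$, and let $r>\max(\mu,0)$, so that $\gamma^+>1$. The perpetual problem was solved by ratios in \cite{BL97}. We check Assumption \ref{assumption}.

Put $h_\alpha=\alpha\psi+(1-\alpha)\varphi$. The supremum of $(s-K_2)/h_\alpha$ tends to infinity as $\alpha\downarrow0$, and that of $(K_1-s)/h_\alpha$ does so as $\alpha\uparrow1$. Each stays bounded at the other end. So the two agree for some $\alpha$, and a multiple $h$ of $h_\alpha$ touches both parts of $g$ from above. By Descartes' rule of signs, each of $h-(K_1-s)$ and $h-(s-K_2)$ has at most two zeros, counted with multiplicity. The points of contact $a$ and $b$ are therefore unique and non-degenerate. They are analytic in $r$ by the implicit function theorem.

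Since $h$ dominates the values of the perpetual put and call,
\[a\leq K_1\frac{\gamma^-}{\gamma^--1},\qquad b\geq K_2\frac{\gamma^+}{\gamma^+-1}.\]
As $r\downarrow\max(\mu,0)$, either $\gamma^+\to1$ or $\gamma^-\to0$, and so $\varrho\to\infty$. Thus $\varrho$ is a non-constant analytic function of $r$, and Theorem \ref{theo main} applies for almost every $r>\max(\mu,0)$. On the other hand, $\varrho$ takes every large value $n^2-2$. For odd $n$ this gives infinitely many discount rates at which the series description of the boundaries fails.
\end{example}

\begin{example}[Sequential testing]
Consider the Bayes test of two drifts of a Brownian motion on a finite horizon $T$ (see \cite{GP}), with unit losses and cost $k>0$ per unit of time. In a suitable unit of time, the logarithm $L$ of the posterior odds has the generator $\partial_x^2+\tanh(x/2)\partial_x$, and one minimises $\E\{k\tau+(1+e^{|L_\tau|})^{-1}\}$.

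The generator maps $x\tanh(x/2)$ to $1$. So it is equivalent to minimise $\E\{f(L_\tau)\}$, where
\[f(x)=kx\tanh(x/2)+(1+e^{|x|})^{-1}.\]
This function has exactly two global minima $\pm A$, both non-degenerate, where $A+\sinh A=1/(2k)$. Furthermore, $L$ is the Doob transform by $h=\cosh(x/2)$ of $\sqrt2B$ killed at rate $1/4$. With $x=\log s$ we arrive at \eqref{eq problem} for $\sigma^2=2$, $\mu=1$, $r=1/4$ and $g=h\,(1+f(A)-f)$. Assumption \ref{assumption} holds, and
\[\varrho=(A/\pi)^2.\]
Whenever this is a Brjuno number, and so for almost every $k$, the optimal thresholds are convergent power series in $e^{-T/4}$ and $e^{-\pi^2T/(4A^2)}$ for all large $T$. For $A=\pi\sqrt7$ they are not.
\end{example}

\end{document}
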